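\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}

\title{\LARGE \bf Least Favorable Markov Chains for Min-Max Control\\ of Jump Linear Systems with Cluster Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov jump linear system whose mode is observed only through a cluster can be controlled by a min-max design. An opponent picks the mode inside the cluster, and only the probabilities of moving from each mode to each cluster are retained. This opponent sees the state and the input, whereas a Markov chain sees neither. We prove that, for noise-free systems with measured state and unconstrained input, the min-max model is nevertheless exact for the data it retains. Its optimal mean-square rate $\rho$ is the supremum of the optimal rates of the finite-order Markov chains with these data, even if each chain has its own controller that knows the chain and all past modes. In dimension $n\geq2$, chains of order $T$ come within a factor $(n(T+1))^{2/(T+1)}$ of $\rho$, ordinary chains within a factor $2\sqrt n$, and chains with $r$ hidden copies of each mode within relative error $O(r^{-2/(n-1)})$. The last two bounds are optimal up to constants. One countable chain attains $\rho$. Hence, if all consistent countable chains can be stabilized separately, one static nonlinear feedback stabilizes them all. We also obtain a Hautus-type formula for arbitrary switching and show that, when $\rho<1$, the Riccati equations of one finite chain give a regulator with nearly optimal worst-case cost.
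\end{abstract}

\section{Introduction}

When the mode of a Markov jump linear system is measured, coupled Riccati equations settle both stabilization and quadratic regulation \cite{costa}. Much less is known when the sensor reports only a cluster of modes. The usual designs rest on sufficient matrix inequalities \cite{doval,todorov}, whose failure does not show that control is impossible.

Persiani, Padmanabhan, Ornik and Terra \cite{source} recently proposed to treat the loss of information as uncertainty. Unless the chain is lumpable, the law of the next cluster depends on the hidden mode. They therefore let an opponent choose that mode at each step, and relax the resulting min-max problem to a Riccati recursion with a sufficient stability condition. The chain enters their model only through the probability of going from each mode to each cluster.

\textbf{Example:} The fault model of \cite{todorov,source} has a healthy mode OK, an undetected fault UF and a detected fault DF. Its clusters are $\{\mathrm{OK},\mathrm{UF}\}$ and $\{\mathrm{DF}\}$. The first cluster is entered with probability $1$, $0.9$ and $1$ from the three modes. The lumped model forgets how these probabilities are divided between OK and UF, and leaves that choice to the opponent.

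The opponent appears far stronger than the missing data warrant. It reacts to the state and to the input just applied. A Markov chain runs on its own, and a controller can be tuned to it. If the min-max problem has no solution, is there an actual Markov jump system with the same lumped data that cannot be stabilized, or has the model created the obstruction?

We show that there is such a system, for every noise-free model with measured state and unconstrained input. Let $\rho$ be the optimal min-max mean-square rate. Let $\rho_T$ be the worst optimal rate among chains of order $T$ with the same lumped data, where the controller is told the chain and all past modes. Our main result is
\begin{equation}\label{eq:main}
\rho_T\leq\rho\leq\big(n(T+1)\big)^{2/(T+1)}\rho_T ,
\end{equation}
where $n$ is the state dimension. The factor does not depend on the matrices or on the numbers of modes and clusters, and no controllability, irreducibility or lumpability is assumed. Thus a finite chain witnesses the failure of robust stabilization when $\rho>1$. When $\rho=1$ a countable chain does, and finite chains may not. We also find the exact order of the number of hidden modes needed for a given accuracy, and extend the construction to the quadratic cost of \cite{source}.

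Least favorable distributions for a finite horizon are classical \cite{wald}. The issue here is to find one time-homogeneous law of bounded memory that works for all horizons. With one cluster and no input, the Berger--Wang formula \cite{bw} does this with periodic sequences. Its speed of convergence is studied in \cite{morris}, and the comparison with Markov switching in \cite{cms}. Minimax spectral radii are discussed in \cite{kozyakin}. Periodic sequences do not suffice in our setting, because a controller can anticipate them. For feedback under arbitrary switching, seminorm bounds on the optimal rate appear in \cite{hu}, an asymptotically exact hierarchy of matrix inequalities in \cite{lima1}, and the sufficiency of static feedback in \cite{lima2}. Uncertain time-varying transition matrices are treated in \cite{lutz,lun}. To our knowledge, the identity $\rho=\sup_T\rho_T$ for controlled systems and the bound \eqref{eq:main} are new even for one cluster.

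Section~\ref{sec:problem} defines the two control problems, and Section~\ref{sec:lemmas} collects the convexity tools. Section~\ref{sec:main} states the main theorems. Section~\ref{sec:cost} treats quadratic regulation, Section~\ref{sec:sharp} examines the sharpness of the bounds, and Section~\ref{sec:example} returns to the example. Proofs are in the appendices.

\textbf{Notation and Properties}: We write $\norm{x}_P^2=x^\top Px$, and $\preceq$ for the semidefinite order. Inequalities between tuples of functions are pointwise. For a squared seminorm $U$, let
\begin{align*}
D(U)&=\{p:(p^\top x)^2\leq U(x)\text{ for all }x\},\\
\cP(U)&=\operatorname{conv}\{pp^\top:p\in D(U)\}.
\end{align*}
For a tuple $W=(W_i)$, let $\norm{W}=\max_i\max_{\norm x=1}W_i(x)$. We use four standard facts in finite dimension.

(F1) Squared seminorms are preserved by nonnegative linear combinations, finite maxima, linear substitutions, and minimization over some of the variables. That minimum is attained.

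(F2) A bounded sequence of squared seminorms has a subsequence converging to a squared seminorm, uniformly on the unit sphere.

(F3) $D(U)$ is the unique compact convex set with support function $\sqrt U$.

(F4) A symmetric convex body in $\mathbb R^n$ has a linear image lying between the centered balls of radii $1$ and $\sqrt n$ \cite{john}.

\section{Problem Statement}\label{sec:problem}

\subsection{System Dynamics and Clustering}

The plant is
\begin{equation}\label{eq:sys}
x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k,\quad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m.
\end{equation}
The mode set $\Theta=\{1,\dots,s\}$ is partitioned into clusters $L_1,\dots,L_h$, and $l(i)$ is the cluster of mode $i$. The controller observes $x_k$ and $\hat\theta_k=l(\theta_k)$. A \emph{lumped model} consists of these data and the probabilities $q_{id}$ of going from mode $i$ to cluster $d$. For a known transition matrix, $q_{id}=\sum_{j\in L_d}p_{ij}$. Many chains have the same lumped model.

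\begin{definition}
A \emph{refinement} is a Markov chain $\xi_k$ on a finite or countable set $\Xi$, with transition probabilities $p_{\xi\eta}$ and a surjective label map $\iota:\Xi\to\Theta$, such that
\[
\sum_{\eta\in\Xi_d}p_{\xi\eta}=q_{\iota(\xi)d},\qquad \Xi_d=\iota^{-1}(L_d).
\]
It drives \eqref{eq:sys} through $\theta_k=\iota(\xi_k)$, and we write $A_\xi=A_{\iota(\xi)}$, $B_\xi=B_{\iota(\xi)}$. It has \emph{$r$ copies} if each mode labels at most $r$ states.
\end{definition}

Call $\lambda\in\mathbb R_+^s$ a \emph{selection rule} if its entries sum to one on each cluster. In a \emph{chain of order $T$}, mode $j$ follows mode $i$ with probability $q_{i\,l(j)}\lambda(j|w)$, where $w$ is the word of the last $T$ modes and $\lambda(\cdot|w)$ is a selection rule. This is a refinement on $\Theta^{\max(T,1)}$, labeled by the last letter. The chains of order one are exactly the transition matrices on $\Theta$ with the given $q_{id}$.

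\subsection{Control Objective}

In the min-max problem, an \emph{admissible uncertainty} selects $\theta_k\in L_{\hat\theta_k}$ after seeing the past and $u_k$, possibly at random. The next cluster is then $d$ with conditional probability $q_{\theta_kd}$. This is the joint worst case over modes described in \cite[Sec.~II-B]{source}. Its Bellman operator acts on $s$-tuples of squared seminorms by
\begin{equation}\label{eq:T}
(\cT W)_i(x)=\sum_dq_{id}\min_u\max_{j\in L_d}W_j(A_jx+B_ju).
\end{equation}
With $W^0_i(x)=\norm x^2$, the number $(\cT^kW^0)_i(x_0)$ is the min-max value of $\E\norm{x_k}^2$ given $\theta_{-1}=i$. The \emph{min-max rate} is
\[
\rho=\lim_{k\to\infty}\norm{\cT^kW^0}^{1/k}.
\]
The limit exists by submultiplicativity, since $\cT$ is monotone and positively homogeneous.

For a refinement, an \emph{informed controller} knows the transition matrix and chooses $u_k$ from $x_0,\dots,x_k$, $\xi_{-1},\dots,\xi_{k-1}$ and $\hat\theta_k$. As in control with a delayed mode \cite{matei}, dynamic programming gives a coupled Riccati map. For stage costs $c_d(x,u)$ that are positive semidefinite quadratic forms, it is defined by
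\begin{multline}\label{eq:R}
\norm{x}^2_{\cR_c(P)_\xi}=\sum_d\min_u\sum_{\eta\in\Xi_d}p_{\xi\eta}\big\{c_d(x,u)\\
+\norm{A_\eta x+B_\eta u}^2_{P_\eta}\big\}.
\end{multline}
Write $\cR$ for the case $c=0$. The least value of $\E\norm{x_k}^2$ given $\xi_{-1}=\xi$ is $x_0^\top\cR^k(I)_\xi x_0$, and we set
\[
\rho(\Xi)=\lim_{k\to\infty}\sup_\xi\norm{\cR^k(I)_\xi}^{1/k}.
\]
For finite $\Xi$, any rate above $\rho(\Xi)$ is achieved by repeating an optimal finite-horizon controller. Let $\rho_T$ be the supremum of $\rho(\Xi)$ over chains of order $T$. It is nondecreasing in $T$.

An average is at most a maximum, so \eqref{eq:T} and \eqref{eq:R} give $\rho(\Xi)\leq\rho$. Our objective is the reverse comparison. One tool will be the following consequence of monotonicity: if $0\preceq P_\xi\preceq I$ for all $\xi$, then
\begin{equation}\label{eq:cert}
\gamma P\preceq\cR(P)\quad\Longrightarrow\quad \gamma^kP\preceq\cR^k(I)\ \text{ for all }k.
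\end{equation}

\section{Auxiliary Lemmas}\label{sec:lemmas}

The three lemmas below are proved in Appendix~\ref{app:A}. The first adapts arguments known for deterministic switching \cite{hu,lima2}.

\begin{lemma}\label{lem:ext}
(i) For each $\gamma>\rho$ there are a constant $C$ and a static feedback $u_k=f_{\hat\theta_k}(x_k)$, with $\norm{f_l(x)}\leq C\norm x$, such that $\E\norm{x_k}^2\leq C\gamma^k\norm{x_0}^2$ for all initial conditions and admissible uncertainties.

(ii) There is a nonzero tuple $W$ of squared seminorms with $\rho W\leq\cT W$.
\end{lemma}

The second passes from seminorms to quadratic forms. Parts (i) and (ii) are domination statements in the manner of Pietsch \cite{pietsch}. Part (iii) is the Kiefer--Wolfowitz bound \cite{kw}, and part (iv) is a form of the Bronshtein--Ivanov theorem \cite{bi}.

\begin{lemma}\label{lem:conv}
Let $U$ be a squared seminorm on $\mathbb R^n$. Let $U_j$ be finitely many squared seminorms and $M_j$ matrices of compatible sizes.

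(i) If $U(x)\leq\sum_jU_j(M_jx)$, each $P\in\cP(U)$ satisfies $P\preceq\sum_jM_j^\top P_jM_j$ for some $P_j\in\cP(U_j)$.

(ii) If $U(x)\leq\max_jU_j(M_jx)$, each $P\in\cP(U)$ satisfies $P\preceq\sum_j\lambda_jM_j^\top P_jM_j$ for some $P_j\in\cP(U_j)$ and some probability vector $\lambda$.

(iii) Some $P^*\in\cP(U)$ satisfies $P\preceq nP^*$ for all $P\in\cP(U)$.

(iv) For each $r\geq1$ there are $g_1,\dots,g_r\in D(U)$ with $\max_a(g_a^\top x)^2\geq(1-\delta_r)U(x)$ for all $x$. Here $\delta_r=0$ if $n=1$, and otherwise
\begin{equation}\label{eq:delta}
\delta_r=\min\{1,C_nr^{-2/(n-1)}\},
\end{equation}
with $C_n$ depending only on $n$. Each $P\in\cP(U)$ then satisfies $(1-\delta_r)P\preceq\sum_a\mu_ag_ag_a^\top$ for some probability vector $\mu$.
\end{lemma}

The third replaces the opponent's choice by a lottery that depends on neither $x$ nor $u$.

\begin{lemma}\label{lem:split}
Let $\gamma>0$, let $c_d$ be positive semidefinite quadratic forms, and let squared seminorms $W_i$, $V_d$ satisfy, for all $x,u$,
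\begin{equation}\label{eq:sub}
\begin{aligned}
\gamma W_i(x)&\leq\sum\nolimits_dq_{id}V_d(x),\\
V_d(x)&\leq c_d(x,u)+\max_{j\in L_d}W_j(A_jx+B_ju).
\end{aligned}
\end{equation}

(a) For each $P\in\cP(W_i)$ there are $X_d\in\cP(V_d)$ with $\gamma P\preceq\sum_dq_{id}X_d$.

(b) For any $X_d\in\cP(V_d)$, $d=1,\dots,h$, there are a selection rule $\lambda$ and $P_j\in\cP(W_j)$ such that, for all $d,x,u$,
\[
\norm x_{X_d}^2\leq c_d(x,u)+\sum_{j\in L_d}\lambda_j\norm{A_jx+B_ju}^2_{P_j}.
\]
\end{lemma}

\section{Least Favorable Markov Chains}\label{sec:main}

The results of this section hold for every lumped model. They are proved in Appendix~\ref{app:B}.

\begin{theorem}\label{thm:order}
Let $N,M\geq1$ be integers and $T=N+M-2$. Then
\begin{equation}\label{eq:order}
\rho_T\leq\rho\leq n^{1/N}N^{1/M}\rho_T .
\end{equation}
In particular, \eqref{eq:main} holds, $\rho_T$ increases to $\rho$, and
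\[
\rho\leq n\rho_0,\qquad\rho\leq2\sqrt n\,\rho_1 .
\]
\end{theorem}

Iterating Lemma~\ref{lem:split} produces a mode law that attains $\rho$ but depends on the whole past. We restart it every $N$ steps, at a cost of $n$ per restart. The result needs a clock, which a homogeneous chain on the modes does not have. We replace the clock by estimates of its phase from the last few modes, and this costs $N^{1/M}$ per step.

A chain of order $T$ has $s^{T-1}$ copies of each mode. Far fewer are needed if the copies can be chosen freely.

\begin{theorem}\label{thm:copies}
(i) There are a countable refinement, an initial condition $(x_0,\xi_{-1})$ and $c>0$ such that every informed controller has $\E\norm{x_k}^2\geq c\rho^k$ for all $k\geq1$.

(ii) For each $r\geq1$, some refinement with $r$ copies has $\rho(\Xi)\geq(1-\delta_r)\rho$, with $\delta_r$ as in Lemma~\ref{lem:conv}.
\end{theorem}

\begin{corollary}\label{cor:stab}
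The following are equivalent.
\begin{enumerate}
\item $\rho<1$.
\item One static feedback $u_k=f_{\hat\theta_k}(x_k)$ gives $\E\norm{x_k}^2\to0$ for all initial conditions and admissible uncertainties.
\item For each finite or countable refinement and each initial condition, some informed controller gives $\E\norm{x_k}^2\to0$.
\item $\sup_T\rho_T<1$.
\end{enumerate}
\end{corollary}

Controllers that know the chain but see only states and clusters lie between those of items 2) and 3). Thus neither mode filtering nor identification of the chain improves the rate that can be guaranteed from the lumped data.

With one cluster, $\rho<1$ means exponential stabilizability under arbitrary unobserved switching. In that case the rate can be read from time-invariant pairs, as in the test of Hautus \cite{hautus}.

\begin{corollary}\label{cor:pbh}
If $h=1$, then $\sqrt\rho$ is the supremum of the moduli of the uncontrollable eigenvalues of the pairs
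\[
\Big(\sum\nolimits_jH_j\otimes A_j,\ \sum\nolimits_jH_j\otimes B_j\Big)
\]
over all $r$ and all $H_j\in\mathbb R^{r\times r}$ with $\sum_{j,b}|(H_j)_{ba}|\leq1$ for each $a$. An empty supremum is zero.
\end{corollary}

\begin{remark}
Exactness is relative to the lumped data. One particular chain may be much easier to control than the worst one. The norm-bounded relaxation and the linear gains used in \cite{source} may also cause further loss.
\end{remark}

\section{Robust Recursive Regulation}\label{sec:cost}

Now let the $c_l(x,u)$ be positive definite quadratic forms. This includes the stage cost of \cite{source}. Let $J_l(x)$ be the infimum over causal controllers of the worst-case value of $\E\sum_{k\geq0}c_{\hat\theta_k}(x_k,u_k)$, starting from $x_0=x$ and $\hat\theta_0=l$. If $\rho<1$, Lemma~\ref{lem:ext} gives a constant $\kappa\geq1$ with
\begin{equation}\label{eq:kappa}
J_l(x)\leq\kappa\,c_l(x,u)\quad\text{for all }l,x,u.
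\end{equation}
The next theorem, proved in Appendix~\ref{app:C}, shows that an ordinary Riccati recursion solves this problem to any accuracy when it is run on a suitable chain.

\begin{theorem}\label{thm:cost}
Assume $\rho<1$, and choose $r$ with $\kappa^2\delta_r<1$. There is a refinement with $r$ copies for which the recursion $P^{k+1}=\cR_c(P^k)$, $P^0=0$, converges to a limit $\hat P$ with the following property. The feedback that in cluster $l$ applies
\begin{equation}\label{eq:fb}
u=\arg\min_u\Big\{c_l(x,u)+\max_{\xi\in\Xi_l}\norm{A_\xi x+B_\xi u}^2_{\hat P_\xi}\Big\}
\end{equation}
gives $\E\norm{x_k}^2\to0$ and cost at most $J_{\hat\theta_0}(x_0)/(1-\kappa^2\delta_r)$, for all initial conditions and admissible uncertainties.
\end{theorem}

The law \eqref{eq:fb} uses only the current state and cluster. The chain is constructed from $J$, so the theorem is an existence result and makes no claim about the time needed to find it.

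\section{Sharpness of the Convergence Rates}\label{sec:sharp}

Appendix~\ref{app:D} constructs the following models in dimension $n$.

\begin{proposition}\label{prop:sharp}
Let $n\geq2$.

(i) For each $T\geq0$, some model has $\rho=1$ and $\rho_T\leq n^{-1/(T+1)}$.

(ii) There is $c_n>0$ such that, for each $r$, some model has $\rho=1$ and $\rho(\Xi)\leq1-c_nr^{-2/(n-1)}$ for all refinements with $r$ copies.

(iii) For each $\alpha>2/(n-1)$, there are a single model with $\rho=1$ and a constant $c>0$ such that $\rho(\Xi)\leq1-cr^{-\alpha}$ for all $r$ and all refinements with $r$ copies.
\end{proposition}

By (i), the factor $n$ for order zero is sharp, and $2\sqrt n$ for order one is sharp up to the factor $2$. For each fixed $T$, the choice $N=T+1$, $M=1$ in \eqref{eq:order} gives the optimal power of $n$. Part (ii) matches Theorem~\ref{thm:copies}(ii). In (iii) every finite refinement is stabilizable although the min-max model is not, so countable chains cannot be dropped from Corollary~\ref{cor:stab}. The polynomial gap in (iii) contrasts with the case of one cluster and no input, where periodic sequences converge faster than any power for each fixed model \cite{morris}.

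\section{Example Revisited}\label{sec:example}

Take a scalar version of the fault model, with $(A,B)=(a,1)$ in mode OK and $(A,B)=(\sigma a,0.1)$ in both faulty modes. In mode DF the state can be set to zero. Hence \eqref{eq:T} gives
\begin{align*}
\rho&=\min_u\max\{(a+u)^2,\ 0.9(\sigma a+0.1u)^2\}\\
&=\frac{0.9\,(\sigma-0.1)^2a^2}{(1+0.1\sqrt{0.9})^2}.
\end{align*}
If UF is selected within its cluster with probability $\lambda\in(0,1)$, then \eqref{eq:R} gives
\[
\rho(\Xi)=(\sigma-0.1)^2a^2\Big(\frac1{0.9\lambda}+\frac{0.01}{1-\lambda}\Big)^{-1}.
\]
This equals $\rho$ at $\lambda=(1+0.1\sqrt{0.9})^{-1}\approx0.913$, in agreement with Theorem~\ref{thm:order} for $n=1$. For $\sigma=1.19$, robust stabilization fails from $|a|\approx1.059$ onward, exactly where this three-mode chain ceases to be stabilizable. Any deterministic selection has informed rate zero, so the least favorable chain must be random.

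\section{Conclusion}

The min-max model of cluster observations has the same optimal rate as the worst Markov chain consistent with its data. Finite chains approach that rate with bounds that depend only on the state dimension and on the order or number of copies, and their Riccati equations yield nearly optimal robust regulators. For fixed $n\geq2$, the largest value of $\log(\rho/\rho_T)$ lies between constant multiples of $1/T$ and $(\log T)/T$. We have not closed this gap. Additive noise and output feedback are also left open.

\appendices
\section{}\label{app:A}

\subsection{Proof of Lemma \ref{lem:ext}}

(i) Choose $K$ with $\norm{\cT^KW^0}<\gamma^K$, and put $\mathcal S_\epsilon W=\epsilon W^0+\gamma^{-1}\cT W$. Infima and finite maxima commute with decreasing limits. Hence $\mathcal S_\epsilon^KW^0$ decreases to $\gamma^{-K}\cT^KW^0$ as $\epsilon\downarrow0$, uniformly on the sphere by (F2). Fix $\epsilon>0$ with $\mathcal S_\epsilon^KW^0\leq W^0$.

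The sequence $\mathcal S_\epsilon^k0$ increases, and it is at most $W^0$ when $K$ divides $k$. Its limit therefore satisfies $\epsilon W^0\leq W\leq W^0$. For any $t>1$, uniform convergence gives $W\leq t\mathcal S_\epsilon^k0$ for large $k$, and so $\cT W\leq t\gamma W$. Thus $\cT W\leq\gamma W$.

Let $f_l(x)$ be the least-norm minimizer of $\max_{j\in L_l}W_j(A_jx+B_ju)$. It is orthogonal to $\bigcap_{j\in L_l}\ker B_j$, and comparison with $u=0$ bounds each $\norm{B_jf_l(x)}$ by a multiple of $\norm x$. Hence $\norm{f_l(x)}\leq C\norm x$. Under this feedback,
\[
\E W_{\theta_k}(x_{k+1})\leq\E(\cT W)_{\theta_{k-1}}(x_k)\leq\gamma\,\E W_{\theta_{k-1}}(x_k)
\]
for $k\geq1$, which proves the claim.

(ii) The case $\rho=0$ is trivial. For $0<\gamma<\rho$, put $U^K=\max_{0\leq k\leq K}\gamma^{-k}\cT^kW^0$. Then $\norm{U^K}\to\infty$, and monotonicity gives $\gamma U^K\leq\gamma W^0+\cT U^K$. By (F2), $U^K/\norm{U^K}$ has a limit point $W$ with $\norm W=1$. For fixed $x,u_1,\dots,u_h$, passing to the limit gives
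\[
\gamma W_i(x)\leq\sum_dq_{id}\max_{j\in L_d}W_j(A_jx+B_ju_d).
\]
Take a further limit point as $\gamma\uparrow\rho$, and then minimize over the $u_d$.

\subsection{Proof of Lemma \ref{lem:conv}}

(i), (ii) The matrices admitting a bound of the stated form make up a convex set. For (ii), this is because a nonnegative combination of elements of $\cP(U_j)$ is its total weight times an element of $\cP(U_j)$. It suffices to treat $P=pp^\top$ with $p\in D(U)$.

Consider all vectors $\sum_jt_jM_j^\top p_j$ with $p_j\in D(U_j)$ and $t_j\geq0$, subject to $\sum_jt_j^2\leq1$ in (i) and $\sum_jt_j=1$ in (ii). They form a compact convex set. Its squared support function is $\sum_jU_j(M_jx)$ in (i) and $\max_jU_j(M_jx)$ in (ii). By (F3) it contains $p$. The Cauchy--Schwarz inequality now bounds $(p^\top x)^2$ by $\sum_j(p_j^\top M_jx)^2$ in (i), and by $\sum_jt_j(p_j^\top M_jx)^2$ in (ii).

(iii) The case $U=0$ is trivial. Otherwise work in the span of $D(U)$, and let $P^*$ maximize the determinant over $\cP(U)$. It is invertible on that span. First-order optimality gives $\operatorname{tr}((P^*)^{-1}P)\leq n$, so $P\preceq nP^*$.

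(iv) If the span of $D(U)$ has dimension at most one, a single vector is exact. Otherwise work in that span, in the coordinates of (F4). Take an $\eta$-net $y_1,\dots,y_r$ of the sphere of radius $2\sqrt n$, with $\eta\leq C_n'r^{-1/(n-1)}$. Let $g_a$ be the point of $D(U)$ nearest to $y_a$.

Given a unit vector $x$, let $g\in D(U)$ maximize $g^\top x$, so that $g^\top x=\sqrt{U(x)}\geq1$. Some $y=g+tx$ with $t\geq1$ lies on the sphere. Choose $a$ with $\norm{y-y_a}\leq\eta$, and put $e=g-g_a$. Since $(y_a-g_a)^\top e\leq0$,
\[
t\,x^\top e=(y-g)^\top e\leq(y-y_a)^\top e-\norm e^2\leq\eta^2/4 .
\]
Thus $g_a^\top x\geq(1-\eta^2/4)\sqrt{U(x)}$, which gives the first assertion. The second follows from (ii), applied to $(1-\delta_r)U$ and the forms $(g_a^\top x)^2$.

\subsection{Proof of Lemma \ref{lem:split}}

Part (a) is Lemma~\ref{lem:conv}(i), since $\cP(tU)=t\cP(U)$ for $t\geq0$. For (b), regard $V_d$ as a squared seminorm in $(x,u)$, so that $\operatorname{diag}(X_d,0)$ belongs to its set $\cP$. Apply Lemma~\ref{lem:conv}(i) to the two terms on the second line of \eqref{eq:sub}. The first resulting form is at most $c_d$. Apply Lemma~\ref{lem:conv}(ii) to the second, with $M_j=[A_j\ B_j]$.

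\section{}\label{app:B}

Both theorems are trivial if $\rho=0$, so assume $\rho>0$ in their proofs. Take $W$ from Lemma~\ref{lem:ext}(ii) with $\norm W=1$, and put
\[
V_d(x)=\min_u\max_{j\in L_d}W_j(A_jx+B_ju).
\]
Then \eqref{eq:sub} holds with $\gamma=\rho$ and $c=0$, and $V\neq0$.

We attach matrices and selection rules to all finite words $v$ of modes. Write $\iota(v)$ for the last letter of a nonempty word. Let $X(\emptyset,d)\in\cP(V_d)$ be the matrix from Lemma~\ref{lem:conv}(iii). Alternating parts (b) and (a) of Lemma~\ref{lem:split} gives selection rules $\lambda(\cdot|v)$ and matrices $P(vj)\in\cP(W_j)$, $X(v,d)\in\cP(V_d)$ such that, for all $x,u$,
\begin{align}
\norm x^2_{X(v,d)}&\leq\sum_{j\in L_d}\lambda(j|v)\norm{A_jx+B_ju}^2_{P(vj)},\label{eq:t1}\\
\rho P(vj)&\preceq\sum\nolimits_dq_{jd}X(vj,d),\label{eq:t2}\\
X(v,d)&\preceq nX(\emptyset,d).\label{eq:t3}
\end{align}
Some $X(\emptyset,d)$ is nonzero. Following nonzero terms in \eqref{eq:t1} and \eqref{eq:t2}, we find for each $N$ a word $v^*=j_1\cdots j_N$ with
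\begin{equation}\label{eq:pos}
P(v^*)\neq0,\qquad\lambda(j_t|j_1\cdots j_{t-1})>0\ \text{ for all }t .
\end{equation}

\subsection{Proof of Theorem \ref{thm:order}}

The proof has three steps. We bound the growth under a law with a clock, construct a chain without one, and compare the two.

\textbf{(1)} Let $v_k$ be the word of the $k\bmod N$ modes preceding time $k$. Under the \emph{block law}, $\theta_k$ is selected within its cluster by $\lambda(\cdot|v_k)$. Start from $\theta_{-1}=\iota(v^*)$ and from $x_0$ with $P(v^*)x_0\neq0$. Let $u_k$ be any function of $\theta_0,\dots,\theta_{k-1},\hat\theta_k$, and put $Y_k=\norm{x_k}^2_{X(v_k,\hat\theta_k)}$.

By \eqref{eq:t1} and \eqref{eq:t2}, $\E Y_{k+1}\geq\rho\,\E Y_k$ unless $N$ divides $k+1$. In that case \eqref{eq:t3} gives the same inequality with $\rho/n$. Also $\E Y_0\geq(\rho/n)\norm{x_0}^2_{P(v^*)}>0$. The matrices $X$ are bounded, so
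\begin{equation}\label{eq:block}
\E_{\rm block}\norm{x_k}^2\geq c\,\rho^kn^{-k/N},
\end{equation}
with $c>0$ independent of $k$ and of the controller.

\textbf{(2)} We average Bayesian predictors with different starting times, a device used for learning with bounded recall in \cite{sv}. Let $w$ be a left-infinite word and $\phi\in\{0,\dots,N-1\}$ a phase, with addition modulo $N$. Put
\[
a_\phi(j|w)=\lambda(j\,|\,\text{last $\phi$ letters of }w).
\]
Starting from $\pi_0(\phi|w)=1/N$, define recursively
\begin{align}
b_t(j|w)&=\sum\nolimits_\phi\pi_t(\phi|w)\,a_\phi(j|w),\nonumber\\
b_t(j|w)\,\pi_{t+1}(\phi+1|wj)&=\pi_t(\phi|w)\,a_\phi(j|w).\label{eq:bayes}
\end{align}
If $b_t(j|w)=0$, take $\pi_{t+1}(\cdot|wj)$ uniform. Both sides of \eqref{eq:bayes} then vanish. Each $\pi_t(\cdot|w)$ is a probability vector and each $b_t(\cdot|w)$ is a selection rule. By induction, both depend only on the last $N-1+t$ letters of $w$. Hence
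\[
\bar\lambda(j|w)=\frac1M\sum_{t=0}^{M-1}b_t(j|w)
\]
defines a chain of order $T=N+M-2$.

\textbf{(3)} Put $\psi(\phi|w)=\prod_{t=0}^{M-1}\pi_t(\phi|w)^{1/M}\leq1$. Take the geometric mean of \eqref{eq:bayes} over $t=0,\dots,M-1$. Since $\pi_M\leq1=N\pi_0$, the arithmetic-geometric mean inequality gives
\begin{equation}\label{eq:amgm}
\psi(\phi|w)\,a_\phi(j|w)\leq N^{1/M}\bar\lambda(j|w)\,\psi(\phi+1|wj).
\end{equation}
Start the chain from the past $w^*=\cdots v^*v^*$. By \eqref{eq:pos}, \eqref{eq:bayes} and induction on $t$, each $\pi_t$ gives positive weight to the true phase at every position of $w^*$. Thus $\psi(0|w^*)>0$.

Multiply \eqref{eq:amgm} along a path $\theta_0,\dots,\theta_{k-1}$, starting at phase zero. The factors $q_{id}$ are the same under both laws, so
\[
\Pr\nolimits_{\rm chain}(\text{path})\geq\psi(0|w^*)N^{-k/M}\Pr\nolimits_{\rm block}(\text{path}).
\]
With the initial condition fixed, an informed controller for the chain is of the kind allowed in step (1), and $x_k$ is a function of the path. By \eqref{eq:block}, every such controller has
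\[
\E_{\rm chain}\norm{x_k}^2\geq c\,\psi(0|w^*)\big(\rho\,n^{-1/N}N^{-1/M}\big)^k .
\]
This proves \eqref{eq:order}. For \eqref{eq:main}, take $N=\lceil(T+1)/2\rceil$, so that $M\geq N$. The last two bounds are the cases $(N,M)=(1,1)$ and $(2,1)$.

\subsection{Proof of Theorem \ref{thm:copies}}

(i) Let $\Xi$ be the set of nonempty words, with $p_{v,vj}=q_{\iota(v)l(j)}\lambda(j|v)$. This is a refinement. By \eqref{eq:t1} and \eqref{eq:t2}, the family $P(v)\preceq I$ satisfies $\rho P\preceq\cR(P)$. Apply \eqref{eq:cert} with $\xi_{-1}=v^*$ and $P(v^*)x_0\neq0$.

(ii) We may assume $\delta_r<1$. Choose $g_{i1},\dots,g_{ir}\in D(W_i)$ by Lemma~\ref{lem:conv}(iv). Let $\Xi=\Theta\times\{1,\dots,r\}$ and $G_{(i,a)}=g_{ia}g_{ia}^\top$. These matrices are not all zero.

Fix $\xi=(i,a)$. Lemma~\ref{lem:split}(a), applied to $G_\xi$, gives matrices $X_d$, and part (b) gives $\lambda_j$ and $P_j$. Lemma~\ref{lem:conv}(iv) gives probability vectors $(\mu_{jb})_b$ with $(1-\delta_r)P_j\preceq\sum_b\mu_{jb}G_{(j,b)}$. Define
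\begin{equation}\label{eq:row}
p_{\xi,(j,b)}=q_{i\,l(j)}\lambda_j\mu_{jb}.
\end{equation}
These rows form a refinement. Combining the three inequalities gives $(1-\delta_r)\rho\,G\preceq\cR(G)$, and \eqref{eq:cert} completes the proof.

\subsection{Proof of Corollaries \ref{cor:stab} and \ref{cor:pbh}}

In Corollary~\ref{cor:stab}, 1) implies 2) by Lemma~\ref{lem:ext}(i). Every refinement is an admissible uncertainty, so 2) implies 3). Theorem~\ref{thm:copies}(i) shows that 3) implies 1), and Theorem~\ref{thm:order} shows that 1) and 4) are equivalent.

In Corollary~\ref{cor:pbh}, $z$ is an uncontrollable eigenvalue exactly when there are $g_1,\dots,g_r\in\mathbb C^n$, not all zero, with
\begin{equation}\label{eq:pbh}
z\,g_a^\top x=\sum_{j,b}(H_j)_{ba}\,g_b^\top(A_jx+B_ju)
\end{equation}
for all $a,x,u$. Given \eqref{eq:pbh}, the nonzero tuple $U_i(x)=\max_a|g_a^\top x|^2$ satisfies $|z|^2U\leq\cT U$, so $|z|^2\leq\rho$.

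Conversely, let $\rho>0$. For $h=1$, \eqref{eq:sub} gives $\rho V_1(x)\leq\max_jV_1(A_jx+B_ju)$. Choose $g_a\in D(V_1)$ by Lemma~\ref{lem:conv}(iv), with $\delta_r<1$, and put $z=\sqrt{(1-\delta_r)\rho}$. Then
\[
z|g_a^\top x|\leq\max_{j,b}|g_b^\top(A_jx+B_ju)|.
\]
By (F3), $(zg_a,0)$ is a convex combination of the vectors $\pm[A_j\ B_j]^\top g_b$. This is \eqref{eq:pbh} with admissible $H_j$. Now let $r\to\infty$.

\section{}\label{app:C}

\subsection{Proof of Theorem \ref{thm:cost}}

Put $W_i=\sum_dq_{id}J_d$ and $\delta=\delta_r$. Min-max value iteration from zero gives increasing positive definite squared seminorms bounded by $J$. As in Lemma~\ref{lem:ext}(i), their limit solves the Bellman equation. The minimizing feedback has worst-case cost at most this limit, so the limit is $J$. Thus
\begin{equation}\label{eq:bell}
J_l(x)=\min_u\Big\{c_l(x,u)+\max_{j\in L_l}W_j(A_jx+B_ju)\Big\},
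\end{equation}
and \eqref{eq:sub} holds with $\gamma=1$ and $V=J$.

Construct $G_\xi$ and the rows \eqref{eq:row} from these data. For fixed $\xi$, the associated matrices $X_d$ satisfy
\begin{multline*}
(1-\delta)\norm x^2_{X_d}\leq c_d(x,u)\\
+\sum_{j\in L_d}\sum_b\lambda_j\mu_{jb}\norm{A_jx+B_ju}^2_{G_{(j,b)}}.
\end{multline*}
By \eqref{eq:kappa}, also $\delta\norm x^2_{X_d}\leq\kappa\delta\,c_d(x,u)$. Adding these and averaging over $d$ gives, for all $x,u_1,\dots,u_h$,
\begin{multline}\label{eq:costsub}
\norm x^2_{G_\xi}\leq\sum_d\sum_{\eta\in\Xi_d}p_{\xi\eta}\big\{(1+\kappa\delta)c_d(x,u_d)\\
+\norm{A_\eta x+B_\eta u_d}^2_{G_\eta}\big\}.
\end{multline}

The Riccati iterates increase, and \eqref{eq:bell} gives $\norm x^2_{P^k_\xi}\leq W_{\iota(\xi)}(x)$ by induction. They converge to a fixed point $\hat P$, since $\cR_c$ is continuous for positive definite costs. The informed controller attaining the minima in $\cR_c(\hat P)$ has cost at most $\norm{x_0}^2_{\hat P_\xi}$ from $\xi_{-1}=\xi$, so under it $\E\norm{x_k}^2\to0$. Summing \eqref{eq:costsub} along its trajectories gives $G_\xi\preceq(1+\kappa\delta)\hat P_\xi$. With $\vartheta=(1-\delta)/(1+\kappa\delta)$, we obtain
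\[
\vartheta W_i(x)\leq\max_{\iota(\xi)=i}\norm x^2_{\hat P_\xi}\leq W_i(x).
\]

Let $u$ be given by \eqref{eq:fb}. Write $c=c_l(x,u)$ and $W^+=\max_{j\in L_l}W_j(A_jx+B_ju)$. The last display, \eqref{eq:bell} and \eqref{eq:kappa} give
\[
c+\vartheta W^+\leq J_l(x)\leq\vartheta J_l(x)+(1-\vartheta)\kappa c .
\]
Since $(1-(1-\vartheta)\kappa)/\vartheta=(1-\kappa^2\delta)/(1-\delta)$, it follows that
\[
(1-\kappa^2\delta)\,c\leq J_l(x)-W^+ .
\]
Under any admissible uncertainty, $W^+$ bounds the conditional expectation of $J_{\hat\theta_{k+1}}(x_{k+1})$. Summation gives the cost bound, and finite cost implies $\E\norm{x_k}^2\to0$.

\section{}\label{app:D}

\subsection{Proof of Proposition \ref{prop:sharp}(i) and (ii)}

Take unit vectors $v_1,\dots,v_H$ and set all $B_i=0$. For each $a\leq H$, a \emph{test cluster} contains the modes $(a,b)$, $b\leq H$, with $A_{(a,b)}=v_av_b^\top$. Each test is followed by $T$ idle singleton clusters with $A=I$, in a fixed order, and then by a uniformly drawn test cluster. Let $(a_t,b_t)$ be the mode at test $t$. No step increases $\norm x$, and test $t+1$ multiplies $\norm x^2$ by $(v_{b_{t+1}}^\top v_{a_t})^2$. The uncertainty can choose $b_{t+1}=a_t$, so $\rho=1$.

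(i) Let $H=n$, with $v_a$ the standard basis. For a chain of order $T$, the window before every test except the first is the same idle word. The pairs $(a_t,b_t)$, $t\geq2$, are therefore independent, with a common law $n^{-1}\nu(b|a)$. The probability of $K$ consecutive matches among them is
\[
n^{-K-1}\sum_{a_0,\dots,a_K}\prod_{t=1}^K\nu(a_{t-1}|a_t)=n^{-K}.
\]
A mismatch sets the state to zero, and tests occur every $T+1$ steps. Hence $\rho_T\leq n^{-1/(T+1)}$.

(ii) Use one idle cluster and $H=2r$. Normalizing vectors $(1,y)$, with $y$ on a grid in $[0,1]^{n-1}$, gives $(v_a^\top v_b)^2\leq1-\epsilon$ for $a\neq b$, where $\epsilon\geq c_n'r^{-2/(n-1)}$. Let $\zeta_t$ be the copy of the idle mode that follows test $t$. Given the history through $\zeta_{t-1}$, the index $a_t$ is uniform. By the Markov property, the conditional probability that $b_{t+1}=a_t$ is at most
\[
\frac1{2r}\sum_\zeta\sum_a\Pr(b_{t+1}=a\,|\,\zeta_t=\zeta)\leq\frac12 .
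\]
So every four steps multiply $\E\norm x^2$ by at most $1-\epsilon/2$, and $\rho(\Xi)\leq1-\epsilon/8$.

\subsection{Proof of Proposition \ref{prop:sharp}(iii)}

Write $x=(z,y)\in\mathbb R\times\mathbb R^{n-1}$, let $u\in\mathbb R^{n-1}$, and put $\beta=2^{2-\alpha(n-1)}<1$. With $b,\sigma\in\{\pm1\}^{n-1}$ and $a\in\{1,\dots,n\}$, the modes are
\begin{align*}
\text{load }b:&\quad(z,y)\mapsto(z,(y+zb)/2),\\
\text{test }\sigma:&\quad(z,y)\mapsto(z+\sigma^\top u,\ y-u),\\
\text{reset }a:&\quad x\mapsto\omega\,(e_a^\top x)\,e_1 .
\end{align*}
The tests form one cluster, and all other clusters are singletons. A load or reset is followed by a uniformly drawn load with probability $\beta$, and by the test cluster otherwise. A test is followed by a uniformly drawn reset.

A cycle starts after a reset, at a state $ze_1$. It has $\ell$ loads with probability $(1-\beta)\beta^\ell$ and reaches the test at $z(1,Y)$. Given $\ell$, the vector $Y\in[-1,1]^{n-1}$ is uniform on a grid of $2^{\ell(n-1)}$ points with spacing $2^{1-\ell}$. Fix $\omega$ by $\omega^2(1+\E\norm Y^2)=n$.

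Suppose the input at the test is $zu$, and $\sigma$ has mean $\mu$ given the controller's information. Under the same conditioning, the start $z'e_1$ of the next cycle satisfies
\begin{multline}\label{eq:cycle}
\E z'^2=\frac{\omega^2z^2}{n}\big\{1+\norm Y^2+2(\mu-Y)^\top u\\
+\E(\sigma^\top u)^2+\norm u^2\big\}.
\end{multline}
The uncertainty can arrange $\mu=Y$. Then $\E z^2$ does not decrease from one cycle to the next, whatever the controller. Hence $\sum_k\E\norm{x_k}^2=\infty$ from $x_0=e_1$, and Lemma~\ref{lem:ext}(i) gives $\rho\geq1$.

In a refinement with $r$ copies, $\mu$ is a function of the preceding state of the chain, so it takes at most $rs$ values. The informed choice $u=(Y-\mu)/n$ makes the braces in \eqref{eq:cycle} at most $1+\norm Y^2-\norm{Y-\mu}^2/n$. Let $\ell_0$ be the least integer with $2^{\ell_0(n-1)}\geq2rs$. When $\ell=\ell_0$, at least half of the grid points are at distance at least $2^{-\ell_0}$ from every value of $\mu$. Given the past at the start of a cycle, therefore,
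\[
\E\norm{Y-\mu}^2\geq\tfrac12(1-\beta)(\beta/4)^{\ell_0}\geq c_1r^{-\alpha}.
\]
Here and below, constants depend only on $n$ and $\alpha$.

During a cycle $\norm x\leq C|z|$, and the cycle has length $\ell+2$. Hence, for $\sqrt\beta\leq\gamma\leq1$,
\[
\E\big[\gamma^{-\ell-2}z'^2\big]\leq\big(1-c_2r^{-\alpha}+C'(1-\gamma)\big)z^2 .
\]
The factor on the right is below one for $\gamma=1-cr^{-\alpha}$ with $c$ small enough. Summing over cycles gives $\sum_k\gamma^{-k}\E\norm{x_k}^2<\infty$. From an arbitrary initial condition, use $u=0$ until the first reset. The state stays bounded during this time, whose tail is $O(\beta^k)$, so the sum is again finite. Thus $\rho(\Xi)\leq1-cr^{-\alpha}$. Finally, Theorem~\ref{thm:copies}(ii) now gives $\rho\leq1$, so $\rho=1$.

\end{document}
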